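# A randomly damped inexact semismooth Newton method for semilinear elliptic optimal control and strongly regular equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth equation, Newton's method with backtracking on the residual norm cannot stall at a point where the Jacobian is invertible. For a semismooth equation it can, because the Newton direction need not decrease the residual. We show that drawing the line search parameters at random restores the classical theorem. The direction is not modified, each iteration solves one linear system inexactly, and no convexity, symmetry or monotonicity is assumed. For a piecewise smooth equation, almost surely every strongly regular accumulation point is a solution, and the iterates converge to it superlinearly. On a compact regular level set the expected number of iterations is $O(\log(1/\varepsilon))$. This covers the discretized optimality system of box-constrained semilinear elliptic control, and the Newton-min method for every P-matrix linear complementarity problem from every starting point. With a constant slack in the line search and a restart, almost sure convergence extends to all semismooth equations with a compact, strongly regular level set. Examples show that both the randomization and the regularity are needed.

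**Keywords:** Optimal control; Inexact semismooth Newton method; Randomized line search; Strong regularity; Global convergence

## 1. Introduction

Consider the control problem

$$\min_u\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-\Delta y+S(y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b. \tag{1.2}$$

Here $\Omega=(0,1)^2$, $\alpha>0$, the bounds are finite, and $S\in C^2(\mathbb R)$ is nondecreasing. After discretization, the optimality conditions form a nonsmooth equation $F(z)=0$.

Semismooth Newton methods solve such equations at a locally superlinear rate [3, 4, 5]. The simplest globalization keeps the Newton direction and backtracks on $\|F\|$. For smooth $F$ this works: an accumulation point with an invertible Jacobian is a solution [6]. Chen and Chen [1] proposed this approach for (1.1)–(1.2), with inexact linear solves and a nonmonotone test. Their analysis treats $\|F\|^2$ as continuously differentiable. This fails in general where the active set changes, and their algorithm can cycle (Example 2 below).

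The underlying difficulty goes back to Pang [7]. The theorems in [7, 8, 9] need a descent direction for the residual and an additional condition at the unknown accumulation point. Other methods avoid that condition by changing the step. They solve a linear complementarity problem in each iteration [10, 11], search along a piecewise linear path [12], or compute a point of a polyhedron [13]. One can also use a reformulation with a differentiable merit function [14], or a merit function built from an objective [15, 16]. Gfrerer, Outrata and Valdman [17] use residual backtracking as a heuristic, and prove convergence for hybrids with splitting methods on monotone problems. Without damping, the method can cycle even on a P-matrix complementarity problem [18].

We prove that the unmodified direction suffices under the natural counterpart of the smooth hypothesis, namely that $F$ has a Lipschitz local inverse (strong regularity). To our knowledge this was not known even for P-matrix complementarity problems. There are three contributions.

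1. For piecewise smooth $F$, we draw the backtracking factors and the Armijo constant uniformly at random, and obtain the classical convergence theorem with probability one (Theorem 4.1). The line search may be arbitrarily close to monotone, and the bound on the expected number of iterations does not deteriorate in that limit.
2. For general semismooth $F$, we prove almost sure convergence when the line search has a constant slack and a restart (Theorem 4.2).
3. We show that step halving can stall on a strictly convex instance of (1.1)–(1.2) on every mesh, and that every constant damping factor can cycle on one $3\times3$ P-matrix problem.

The proofs rest on a geometric fact (Lemma 4.3). A closed set that is stable under suitable damped Newton steps is also stable under the exact Newton path, along which the residual decreases. The points where the random iteration could be trapped form such a set.

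Several ingredients are borrowed. The slack in the line search is that of Li and Fukushima [20]. Stepping slightly beyond a kink is an idea of Harker and Pang [19]. Sumi [21] used random damping for Newton's method on complex polynomials. The induction in Lemma 4.3 is modeled on Federer's dimension reduction [22].

Section 2 derives the discrete optimality system. Section 3 states the algorithm for a general equation, and Section 4 proves its convergence. Section 5 contains the examples.

## 2. The optimality system and its discretization

Let $p$ be the adjoint state and $\Phi(w)=\max\{u_a,\min\{u_b,w\}\}$. A locally optimal control satisfies $u=\Phi(p/\alpha)$ [2]. With the five-point Laplacian $\Delta_h$, $h=1/n\le 1/2$, and the vector $z=(y,p)$ of interior nodal values, the optimality system is

$$F(z)=\begin{pmatrix}-\Delta_hy+S(y)-\Phi(p/\alpha)-f\\ -\Delta_hp+S'(y)p+y-y_d\end{pmatrix}=0. \tag{2.1}$$

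Put $L_y=-\Delta_h+\operatorname{diag}S'(y)$. The Newton matrices are

$$G(z,\chi)=\begin{pmatrix}L_y&-\alpha^{-1}\operatorname{diag}\chi\\ \operatorname{diag}(1+S''(y)p)&L_y\end{pmatrix}. \tag{2.2}$$

Here $\chi_i=1$ if the argument of $\Phi$ at node $i$ is strictly between the bounds, and $\chi_i=0$ if it is strictly outside. Either value is allowed at a bound.

Throughout, $\|\cdot\|$ is the Euclidean norm and $r(z)=\|F(z)\|$. The curvature condition below is a weak form of the one used in [1, 24].

**Lemma 2.1.** *All level sets of $r$ are compact. If $1+S''(y)p\ge0$ at every node, then $G(z,\chi)$ is nonsingular whenever $0\le\chi\le1$.*

*Proof.* On a level set, $-\Delta_hy+S(y)$ is bounded because $\Phi$ is bounded. This map is strongly monotone, so $y$ is bounded. Then $L_yp$ is bounded, and so is $p$.

Suppose $G(z,\chi)(\hat y,\hat p)=0$. Multiply the first equation by $\hat p$ and the second by $\hat y$, and subtract. This gives

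$$\alpha^{-1}\sum_i\chi_i\hat p_i^2+\sum_i(1+S''(y_i)p_i)\hat y_i^2=0.$$

Hence $\chi\hat p=0$. The first equation now gives $\hat y=0$, and the second gives $\hat p=0$. ∎

## 3. Inexact semismooth Newton method with randomized line search

From now on $F:\mathbb R^N\to\mathbb R^N$ is any locally Lipschitz map. We use a set-valued form of slant differentiability [4].

**Definition 3.1.** A *slanting family* for $F$ assigns to each $z$ a nonempty set $\mathcal G(z)$ of $N\times N$ matrices. It is locally bounded, has closed graph, and satisfies, for every $z$,

$$\sup_{G\in\mathcal G(z')}\|F(z')-F(z)-G(z'-z)\|=o(\|z'-z\|)\qquad(z'\to z). \tag{3.1}$$

If $F$ is semismooth, the set $\partial_BF$ of limiting Jacobians is a slanting family [3]. This includes every locally Lipschitz semialgebraic map [26].

Applying (3.1) along a line, and using the closed graph, we obtain

$$\tfrac{d}{dt}F(z+tv)\in\mathcal G(z+tv)\,v\qquad\text{for almost every }t. \tag{3.2}$$

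**Definition 3.2.** A point $\bar z$ is *regular* if there is $M$ such that, for all $z,z'$ near $\bar z$ and all $G\in\mathcal G(z)$,

$$M^{-1}\|z-z'\|\le\|F(z)-F(z')\|\le M\|z-z'\|,\qquad \|G\|,\ \|G^{-1}\|\le M. \tag{3.3}$$

For $\mathcal G=\partial_BF$ the bounds on $G$ follow from those on $F$. Regularity then means exactly that $F$ has a Lipschitz local inverse.

**Definition 3.3.** The pair $(F,\mathcal G)$ is *piecewise smooth* if for each $\bar z$ there are $C^1$ maps $F_1,\dots,F_m$ near $\bar z$, with $F_i(\bar z)=F(\bar z)$ and $F_i'(\bar z)\in\mathcal G(\bar z)$, such that

$$\mathcal G(z)\subset\{F_i'(z):F_i(z)=F(z)\}\qquad\text{for $z$ near $\bar z$}.$$

Piece $i$ is *active* at $z$ if $F_i(z)=F(z)$.

Every continuous selection of finitely many $C^1$ maps is piecewise smooth with $\mathcal G=\partial_BF$. One takes the essentially active pieces [25].

**Lemma 3.1.** *Let $F(z)=A(z)+B\Phi(P(z))$, where $A$ and $P$ are $C^1$, $B$ is a matrix, and $\Phi$ is the projection onto a possibly unbounded box. Let $\mathcal G(z)$ consist of the matrices $G(z,\chi)=A'(z)+B\operatorname{diag}(\chi)P'(z)$, with $\chi$ chosen as in (2.2). Then $\mathcal G$ is a slanting family and $(F,\mathcal G)$ is piecewise smooth. If all matrices in $\mathcal G(\bar z)$ have determinants of the same nonzero sign, then $\bar z$ is regular.*

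*Proof.* The pieces are obtained by replacing each component of $\Phi$ by its argument or by a finite bound. A piece that is active sufficiently near $\bar z$ is active at $\bar z$. This gives the first assertion.

For $z,z'\to\bar z$ we have

$$F(z)-F(z')=G(\bar z,\chi)(z-z')+o(\|z-z'\|),$$

where $\chi$ consists of difference quotients of $\Phi$. It lies in the cube whose vertices are the vectors allowed at $\bar z$. The determinant is affine in each $\chi_i$, so it does not vanish on this cube. The inverses are therefore uniformly bounded, and (3.3) follows. ∎

**Algorithm 1.**

*Input:* a point $z_0$, a number $\bar c\in(0,1)$, and slacks $\delta_0\ge\delta_1\ge\dots>0$. For $k=0,1,\dots$:

1. Choose $G_k\in\mathcal G(z_k)$. Stop if $F(z_k)=0$ or $G_k$ is singular.
2. Choose $\eta_k\in[0,1)$ and compute $d_k$, for instance by GMRES, such that
$$\|F(z_k)+G_kd_k\|\le\eta_k\,r(z_k).$$
3. Draw $c_k$ uniformly from $(0,\bar c)$ and set $t=1$.
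4. While $r(z_k+td_k)>(1+\delta_k-c_kt)\,r(z_k)$, draw a new $\theta$ uniformly from $(0,1)$ and replace $t$ by $\theta t$.
5. Set $t_k=t$ and $z_{k+1}=z_k+t_kd_k$.

All draws are independent. The choices in steps 1 and 2 may be arbitrary measurable functions of the past.

Fix an iteration and define

$$\psi(t)=\frac{(1+\delta_k)r(z_k)-r(z_k+td_k)}{t\,r(z_k)},\qquad 0<t\le1.$$

A trial step $t$ passes the test exactly when $\psi(t)\ge c_k$. For $0<s<1$ put

$$\Lambda_c(s)=\int_s^1\mathbf 1_{\{\psi(t)\ge c\}}\frac{dt}{t}\quad\text{if }\psi(1)<c,\qquad \Lambda_c(s)=\infty\quad\text{otherwise}.$$

This quantity is nonincreasing in $c$.

**Lemma 3.2.** *The line search terminates almost surely. Conditionally on the past and on $c_k=c$, we have $\mathbb P(t_k\le s)=e^{-\Lambda_c(s)}$. If $\psi\ge c$ on $[s',s]\subset(0,1)$, then*

$$\mathbb P(s'<t_k\le s)=(1-s'/s)\,e^{-\Lambda_c(s)}. \tag{3.4}$$

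*Proof.* Since $\delta_k>0$ and $F$ is locally Lipschitz, $\psi(t)\to\infty$ as $t\downarrow0$. This gives termination.

The variables $-\log\theta$ are independent and exponentially distributed. Hence the trial steps after the first form a Poisson process on $(0,1)$ with intensity $dt/t$. We have $t_k\le s$ exactly when $\psi(1)<c$ and this process has no point in $\{t>s:\psi(t)\ge c\}$. Finally, (3.4) follows from $\Lambda_c(s')=\Lambda_c(s)+\log(s/s')$. ∎

## 4. Convergence analysis

We first record the standard local result. Two geometric lemmas follow. They yield a lower bound on the expected progress of the algorithm, and then the convergence theorems.

**Lemma 4.1.** *Let $z^*$ be a regular zero of $F$. There are $\bar\eta>0$ and an open ball around $z^*$ with the following property. If an iterate lies in the ball and $\eta_k\le\bar\eta$ from then on, all further steps are full steps, the residual decreases, and $z_k\to z^*$. The convergence is superlinear if $\eta_k\to0$.*

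*Proof.* By (3.1) and (3.3),

$$\|z_k+d_k-z^*\|\le q_k\|z_k-z^*\|,\qquad r(z_k+d_k)\le M^2q_k\,r(z_k),$$

where $q_k=M^2\eta_k+o(1)$ as $z_k\to z^*$. Choose the ball and $\bar\eta$ so that $q_k\le1/2$ and $M^2q_k\le1-\bar c$. ∎

The next lemma says that if the Newton path runs into an edge, then a step slightly beyond the edge leads to a path that avoids it.

**Lemma 4.2.** *Let $H:\mathbb R^N\to\mathbb R^N$ be continuous, injective and positively homogeneous. Let $V$ be a subspace and $L:V\to\mathbb R^N$ a linear map with $H(\xi+v)=H(\xi)+Lv$ for all $\xi$ and all $v\in V$. Put $W=LV$.*

*Let $e\ne0$ and $\xi\notin V$. Let $G$ be invertible with $G\xi=H(\xi)$ and $G|_V=L$, and put $d=G^{-1}e$. Then there is $t\ge0$ such that the ray $H(\xi+td)+[0,\infty)e$ misses $W$, and either $t=0$ or*

$$\|H(\xi+td)-H(\xi)-te\|<\tfrac t2\|e\|. \tag{4.1}$$

*Proof.* Injectivity gives $H^{-1}(W)=V$. If $t=0$ does not work, then $H(\xi)+\lambda e=Lv$ for some $\lambda>0$ and $v\in V$. Thus $G(\xi+\lambda d-v)=0$, so $d=(v-\xi)/\lambda$.

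The left side of (4.1) vanishes at $t=\lambda$. Hence (4.1) holds at $t=(1+\epsilon)\lambda$ for small $\epsilon>0$. The resulting point is $\xi'=-\epsilon\xi+(1+\epsilon)v\notin V$.

Suppose $H(\xi')+\lambda'e\in W$ for some $\lambda'\ge0$. Then $\lambda'>0$, and for some $v'\in V$,

$$H(\xi')=\tfrac{\lambda'}{\lambda}H(\xi)+Lv'=H\big(\tfrac{\lambda'}{\lambda}\xi+v'\big).$$

Injectivity gives $(\epsilon+\lambda'/\lambda)\xi\in V$, a contradiction. ∎

**Lemma 4.3 (invariance).** *Let $U\subset\mathbb R^N$ be open. Let $H:U\to\mathbb R^N$ and a slanting family $\mathcal G$ for $H$ satisfy (3.3) on $U$. Let $e:U\to\mathbb R^N$ be continuous with $M^{-1}\le\|e\|\le M$. Call $G^{-1}e(x)$, for $G\in\mathcal G(x)$, a Newton direction at $x$.*

*Let $K$ be closed in $U$, and let $\tau>0$. Assume that at each $x\in K$:*

*(i) some Newton direction $d$ has $x+td\in K$ for all sufficiently small $t>0$;*

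*(ii) some Newton direction $d$ has $x+td\in K$ for every $t\in(0,\tau]$ such that $x+td\in U$ and $\|H(x+td)-H(x)-te(x)\|<\frac t2\|e(x)\|$.*

*Then for every $x\in K$,*

$$D(x):=\liminf_{t\downarrow0}\ t^{-1}\operatorname{dist}\big(H(x)+te(x),\,H(K)\big)=0.$$

*Proof.* Suppose not. Consider the subspaces $V$ for which there are a number $\beta>0$, a linear map $L$ on $V$, and points $x_j\in K$ with

$$D(x_j)\ge2\beta,\qquad \sup_{G\in\mathcal G(x_j)}\big\|G|_V-L\big\|\to0.$$

The subspace $\{0\}$ qualifies. Choose $V$ of maximal dimension. Let $d_j=G_j^{-1}e(x_j)$ be given by (i).

Choose $s_j\in(0,\tau/j]$ so small that $x_j+s_jd_j\in K$ and

$$\operatorname{dist}\big(H(x_j)+te(x_j),H(K)\big)\ge\beta t\qquad(0<t\le js_j). \tag{4.2}$$

We also require that the closed ball of radius $js_j$ around $x_j$ lies in $U$, and that for $x$ in this ball and $G\in\mathcal G(x)$,

$$\|H(x)-H(x_j)-G(x-x_j)\|\le\tfrac1j\|x-x_j\|,\quad \operatorname{dist}(G,\mathcal G(x_j))\le\tfrac1j,\quad \|e(x)-e(x_j)\|\le\tfrac1j. \tag{4.3}$$

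Put

$$H_j(\xi)=\frac{H(x_j+s_j\xi)-H(x_j)}{s_j},\qquad K_j=\frac{K-x_j}{s_j}.$$

Along a subsequence, $H_j\to H_\infty$ locally uniformly, $e(x_j)\to e_\infty\ne0$, and $d_j\to\xi_1$. The map $H_\infty$ is bi-Lipschitz.

By (3.2) and (4.3), $H_\infty(\xi+v)=H_\infty(\xi)+Lv$ for $v\in V$. The same relations bound the derivative of $t\mapsto H_j(t\xi)/t$ by $\|\xi\|/(jt)$. So $H_\infty$ is positively homogeneous.

Maximality of $V$ gives, along any subsequence,

$$y_j\in K,\quad (y_j-x_j)/s_j\to\xi\notin V\quad\Longrightarrow\quad D(y_j)\to0. \tag{4.4}$$

Indeed, (4.3) gives $G|_V\to L$ and $G\xi\to H_\infty(\xi)$, uniformly over $G\in\mathcal G(y_j)$. If (4.4) failed, the larger space $V+\mathbb R\xi$ would qualify.

If $\xi_1\in V$, then $H_\infty(\xi_1)=L\xi_1=\lim G_jd_j=e_\infty$. This contradicts (4.2) at $t=s_j$. Hence $\xi_1\notin V$.

Apply (ii) at the points $x_j+s_jd_j$. Along a subsequence the corresponding matrices converge to an invertible $G$. By (4.3), $G\xi_1=H_\infty(\xi_1)$ and $G|_V=L$. Lemma 4.2 gives a point $\xi_2=\xi_1+tG^{-1}e_\infty$ such that, with $w=H_\infty(\xi_2)$, the ray $w+[0,\infty)e_\infty$ misses $W=LV$. Either $t=0$ or the strict inequality (4.1) holds. In both cases $\xi_2$ is a limit of points $\xi^j\in K_j$. Put $w_j=H_j(\xi^j)$.

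Fix $T>2\|w\|/\beta$. Choose $\epsilon\in(0,\beta/2)$ so that the compact set

$$C=\{w+te_\infty+u:\ 0\le t\le T,\ \|u\|\le\epsilon t\}$$

misses $W$. Consider the pairs $(\xi,t)\in K_j\times[0,T]$ with

$$\|H_j(\xi)-w_j-te_\infty\|\le\epsilon t.$$

The pair $(\xi^j,0)$ is one of them. By (3.3) these sets of pairs are uniformly bounded, and they are compact for large $j$. Take a pair $(\zeta_j,T_j)$ with maximal second component.

Every limit point of $\zeta_j$ is mapped into $C$ by $H_\infty$, so it lies outside $V$. For $y_j=x_j+s_j\zeta_j$ and large $j$, (4.3) and (4.4) therefore give

$$D(y_j)+\|e(y_j)-e_\infty\|<\epsilon.$$

Thus there are arbitrarily small $t'>0$ and points $\zeta\in K_j$ with $\|H_j(\zeta)-H_j(\zeta_j)-t'e_\infty\|\le\epsilon t'$. Maximality forces $T_j=T$. Now (4.2) yields

$$\beta T\le\|H_j(\zeta_j)-Te(x_j)\|\le\|w\|+\epsilon T+o(1).$$

This contradicts the choice of $T$ and $\epsilon$. ∎

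We will combine Lemma 4.3 with the following case of Nagumo's theorem [23]. Let $C$ be closed in an open set $O\subset\mathbb R^N$. Suppose $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(w+te,C)=0$ for all $w\in C$, where $e$ is a fixed vector. Then every segment $w+[0,T]e\subset O$ with $w\in C$ lies in $C$.

A *run* $\varrho$ is Algorithm 1 with a given starting point, slack sequence and rule for steps 1 and 2. It has *tolerance* $\eta$ if always $\eta_k\le\eta$. Its *progress* is

$$\mathcal P(\varrho)=\sum_{k\ge0}2^{-k}\,\mathbb E[c_kt_k].$$

If the algorithm stops, we count $t_k=1$ from then on and continue to draw $c_k$.

Given the outcome of the first iteration, the continuation $\varrho'$ is again a run, and $\mathcal P(\varrho)=\mathbb E[c_0t_0]+\frac12\mathbb E\,\mathcal P(\varrho')$. Hence any event of the first iteration with probability at least $q>0$ contains an outcome with

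$$\mathcal P(\varrho')\le2\,\mathcal P(\varrho)/q. \tag{4.5}$$

**Lemma 4.4 (uniform progress).** *Let $(F,\mathcal G)$ be piecewise smooth, and let $\bar z$ be regular with $F(\bar z)\ne0$. There are $\nu,\bar\eta>0$ and a neighborhood of $\bar z$ such that every run that starts there and has tolerance $\bar\eta$ satisfies $\mathcal P\ge\nu$. None of these depends on the slacks.*

*Proof.* Call a sequence of runs, indexed by an infinite set of integers $j$, *trapped* if its starting points $x_j$ tend to $\bar z$ and its tolerances and progress values $\mathcal P_j$ tend to zero. Suppose that a trapped sequence exists.

Write $\delta^j,d^j,\psi^j,\Lambda_c^j$ for the data of the first iteration of run $j$. We have $\psi^j(t)\ge\delta^j/t-O(1)$. Hence $\delta^j\to0$, since otherwise a fixed interval of steps would pass the test along a subsequence.

Let $F_1,\dots,F_m$ be the pieces at $\bar z$, and put

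$$e=-F(\bar z),\qquad A_i=F_i'(\bar z),\qquad a_i=A_i^{-1}e,\qquad g_i=\|F_i-F\|.$$

The functions $g_i$ are Lipschitz near $\bar z$. Along a subsequence, a trapped sequence *uses* one active piece $i$ in its first iteration, and then $d^j\to a_i$.

We call a trapped sequence *short at scale* $s_j\to0$ if

$$\limsup_j\Lambda_c^j(s_j)<\infty\qquad\text{for every }c\in(0,\bar c).$$

This property is unchanged when $s_j$ is multiplied by a positive constant.

*Step 1: frames.* A *frame* is a sequence $(o_j,s_j)$, with $o_j\to\bar z$ and $0<s_j\to0$, that has two properties:

- The maps $\xi\mapsto(F(o_j+s_j\xi)-F(o_j))/s_j$ converge locally uniformly to a map $H$.
- For each $i$, the vector $(F_i(o_j)-F(o_j))/s_j$ either converges to some $b_i$ or tends to infinity in norm.

Both can always be achieved by passing to a subsequence. Let $I$ be the set of indices for which $b_i$ exists, and put

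$$I(\xi)=\{i\in I:H(\xi)=b_i+A_i\xi\}.$$

These sets are nonempty, and $I(\xi')\subset I(\xi)$ for $\xi'$ near $\xi$. Thus $\{A_i:i\in I(\xi)\}$ is a slanting family for $H$. The map $H$ is bi-Lipschitz on $\mathbb R^N$, and it is onto by invariance of domain.

A trapped sequence, indexed by a subset of the indices of the frame, *lies in the frame with limit $\xi$* if $\delta^j\le s_j$ and $(x_j-o_j)/s_j\to\xi$. Let $K$ be the set of all such limits. A diagonal argument shows that $K$ is closed. If such a sequence uses piece $i$, then $i\in I(\xi)$. Since $F(x_j)\to-e$, we also have, locally uniformly in $\tau>0$,

$$\psi^j(\tau s_j)=\frac{\delta^j}{\tau s_j}+\frac{\langle e,H(\xi+\tau a_i)-H(\xi)\rangle}{\tau\|e\|^2}+o(1). \tag{4.6}$$

Call the frame *confining* if every trapped sequence that lies in it has a subsequence that is short at scale $s_j$.

*Step 2: steps that stay in $K$.* Let a trapped sequence lie in a frame with limit $\xi$, use piece $i$, and be short at scale $s_j$. We claim that for $c>0$ and $0<\tau'<\tau''$,

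$$\psi^j\ge c\ \text{ on }s_j[\tau',\tau'']\text{ for all large }j\quad\Longrightarrow\quad \xi+[\tau',\tau'']a_i\subset K. \tag{4.7}$$

We may assume $c<\bar c$. By (3.4), the event that $c_0\in[c/2,c]$ and $t_0/s_j$ lies in a given nondegenerate subinterval of $[\tau',\tau'']$ has probability bounded below. By (4.5), these events contain continuations that form a trapped sequence. The slacks do not increase, so a subsequence of it lies in the frame. Since the subinterval is arbitrary and $K$ is closed, (4.7) follows.

By (4.6) and (4.7), a confining frame has two properties:

- **(A)** For each $\xi\in K$ there is $i\in I(\xi)$ such that $\xi+\tau a_i\in K$ whenever $\tau>0$ and $\langle e,H(\xi+\tau a_i)-H(\xi)\rangle>0$.
- **(B)** If a trapped sequence lies in the frame with limit $\xi$ and $\delta^j/s_j\not\to0$, then there is $i\in I(\xi)$ such that $\xi+\tau a_i\in K$ for all small $\tau>0$.

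*Step 3: passing between two scales.* Let a trapped sequence use piece $i$ and be short at scale $L_j\to0$. Let $\delta^j\le\ell_j=o(L_j)$. Assume that $g_l(x_j)=O(\ell_j)$, uniformly over the pieces $l$ that are active somewhere on $x_j+[0,L_j]d^j$. We claim that, along a subsequence, one of the following holds:

- **(C1)** The sequence is short at scale $\ell_j$.
- **(C2)** There are $c,C>0$ with $\psi^j\ge c$ on $[C\ell_j,L_j]$.

If piece $l$ is active at $x_j+td^j$ and $t\le L_j$, then

$$F(x_j+td^j)-F(x_j)=t(A_la_i+o(1))+O(\ell_j).$$

Therefore, uniformly in $t$,

$$\psi^j(t)=\gamma_l+O(\ell_j/t)+o(1),\qquad \gamma_l=\langle e,A_la_i\rangle/\|e\|^2.$$

Let $\gamma$ be the smallest positive number among the $\gamma_l$. It exists because $\gamma_i=1$. For large $C$ and $j$, the error is at most $\gamma/3$ on $[C\ell_j,L_j]$. By continuity, either $\psi^j\ge2\gamma/3$ on this whole interval, or $\psi^j\le\gamma/3$ on it.

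If the first case occurs infinitely often, we have (C2). In the second case only nonpositive $\gamma_l$ occur. Then for each $c>0$ there is $C_c\ge1$ with $\psi^j<c$ on $[C_c\ell_j,L_j]$ for large $j$. Hence $\Lambda_c^j(\ell_j)\le\Lambda_c^j(L_j)+\log C_c$, which is (C1).

*Step 4: a minimal confining frame.* Call a frame with index set $I$ *proper* if there is a trapped sequence with

$$o_j=x_j,\qquad s_j=\delta^j+\max_{i\in I}g_i(x_j).$$

In a proper frame $0\in K$, and either $I(0)\ne I$ or $\delta^j/s_j\to1$.

Our original trapped sequence gives a proper frame with $I=\{1,\dots,m\}$. We show that this frame is confining. Take any trapped sequence in it, and put $L_j=\sqrt{\mathcal P_j}+\sqrt{s_j}$. For $c\in(0,\bar c)$, Lemma 3.2 gives

$$\mathcal P_j\ge\mathbb E[c_0t_0]\ge\frac{c}{2\bar c}\cdot\frac c2\cdot\frac{L_j}{2}\Big(1-e^{-\Lambda_c^j(L_j/2)}\Big).$$

Thus $\Lambda_c^j(L_j/2)\to0$ for every $c$. Step 3 applies with $\ell_j=s_j$. Alternative (C2) would give $\Lambda_c^j(L_j/2)\ge\log2$ for some $c$. So (C1) holds, as required.

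Now fix a proper confining frame for which $|I|$ is as small as possible. Put

$$Z=\{\xi:I(\xi)=I\},\qquad U=\mathbb R^N\setminus Z.$$

The set $Z$ is where all the affine maps $b_i+A_i\xi$, $i\in I$, agree. It is therefore empty or an affine subspace.

*Step 5: invariance outside $Z$.* We check the hypotheses of Lemma 4.3 for $H$, the constant vector $e$, and $K\cap U$. Hypothesis (ii) follows from (A).

For (i), let $\xi\in K\cap U$ and take a trapped sequence with limit $\xi$. By (B) we may assume $\delta^j=o(s_j)$. Put

$$J=I(\xi),\qquad \ell_j=\delta^j+\max_{l\in J}g_l(x_j)=o(s_j).$$

For $l\notin J$, the ratio $g_l(x_j)/s_j$ stays away from zero. Hence a subsequence of $(x_j,\ell_j)$ is a proper frame with index set $J$. Since $|J|<|I|$, this inner frame is not confining. So some trapped sequence in it has no subsequence that is short at scale $\ell_j$.

That sequence also lies in the fixed frame, with limit $\xi$. A subsequence of it is therefore short at scale $s_j$ and uses one piece $i\in I(\xi)$. For small $\sigma>0$, only pieces in $J$ are active at its trial points with $t\le\sigma s_j$. These pieces satisfy $g_l=O(\ell_j)$ at its starting points.

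Step 3 applies with $L_j=\sigma s_j$, and (C1) is excluded. By (C2) and (4.7), $\xi+\tau a_i\in K$ for $0<\tau\le\sigma$. This proves (i).

Lemma 4.3 and Nagumo's theorem now give:

- **(D)** If $\xi\in K$ and the path $\tau\mapsto H^{-1}(H(\xi)+\tau e)$, $\tau\ge0$, avoids $Z$, then the whole path lies in $K$.

*Step 6: the contradiction.* Call $\xi$ *free* if $H(\xi+\tau a_i)=H(\xi)+\tau e$ for all $\tau\ge0$ and all $i\in I(\xi)$. No point of $K$ is free. At such a point, (4.6) would give $\Lambda_c^j(s_j)\to\infty$ for every $c\in(0,\bar c)$, whereas the frame is confining.

On the other hand, every path $\tau\mapsto H^{-1}(w+\tau e)$ contains a free point. It is a continuous selection of the finitely many affine curves $\tau\mapsto A_i^{-1}(w-b_i)+\tau a_i$, $i\in I$. For large $\tau$, distinct curves take distinct values. So the path eventually follows one curve, which is shared by all active indices.

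By (D), it remains to find a point of $K$ that is free or whose path avoids $Z$. If $Z$ is empty, take $0\in K$. Otherwise write $Z=\xi_0+V$. All $A_i$, $i\in I$, agree on $V$ with one linear map $L$. The map

$$\tilde H(\zeta)=H(\xi_0+\zeta)-H(\xi_0)$$

is a continuous selection of the linear maps $A_i$. For fixed $\zeta$, the continuous functions $t\mapsto\tilde H(t\zeta)/t$ on $(0,\infty)$ and $v\mapsto\tilde H(\zeta+v)-Lv$ on $V$ take finitely many values, so they are constant. Thus $\tilde H$ satisfies the hypotheses of Lemma 4.2.

If $e\in LV$, then every $a_i$ lies in $V$ and every point is free. Suppose $e\notin LV$, so that no $a_i$ lies in $V$. Then $K$ has a point $\xi\notin Z$: either $0\notin Z$, or properness and (B) give $\tau a_i\in K\setminus Z$. Apply Lemma 4.2 at $\xi-\xi_0$, with the matrix $A_i$ supplied by (A). The resulting point belongs to $K$ by (A) and (4.1), and its path avoids $Z$.

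In every case $K$ contains a free point, which is the desired contradiction. ∎

**Theorem 4.1 (piecewise smooth equations).** *Let $(F,\mathcal G)$ be piecewise smooth, and let $\Delta=\sum_k\delta_k<\infty$.*

*(a) Suppose that $\eta_k$ is bounded by a deterministic sequence tending to zero. Then almost surely the following holds. If the iterates have a regular accumulation point $\bar z$, then $F(\bar z)=0$, eventually $t_k=1$, and $z_k\to\bar z$ superlinearly.*

*(b) Suppose that $\mathcal L=\{r\le\rho\}$ is compact and consists of regular points. There are $\bar\eta,C>0$, depending only on $F,\mathcal G,\rho,\bar c$, with the following property. If $r(z_0)\exp(\Delta)\le\rho$ and $\eta_k\le\bar\eta$, then almost surely the algorithm stops at a zero of $F$ or converges to one. In the latter case eventually $t_k=1$, and the convergence is superlinear if $\eta_k\to0$. For $0<\varepsilon<1$, the first index $T_\varepsilon$ with $r(z_k)\le\varepsilon r(z_0)$ satisfies*

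$$\mathbb E\,T_\varepsilon\le C\big(\log(1/\varepsilon)+\Delta+2\big). \tag{4.8}$$

*Proof.* The line search gives

$$r(z_k)\le r(z_0)\exp\Big(\Delta-\sum_{l<k}c_lt_l\Big). \tag{4.9}$$

Let $\mathcal F_k$ be generated by the first $k$ iterations, and put $Y_k=\sum_{l\ge0}2^{-l}c_{k+l}t_{k+l}\le2$. Then $\mathbb E[Y_k\mid\mathcal F_k]$ is the progress of the continuation from $z_k$.

(a) For $k\ge m$ we have $Y_k\le\sup_{l\ge m}Y_l$. Lévy's martingale convergence theorem, followed by $m\to\infty$, gives almost surely

$$\limsup_k\mathbb E[Y_k\mid\mathcal F_k]\le\limsup_kY_k.$$

Fix an outcome where this holds, and let $\bar z$ be a regular accumulation point with $F(\bar z)\ne0$. By (4.9), $\sum c_kt_k<\infty$, so the right side is zero. By Lemma 4.4 the left side is positive. Hence every regular accumulation point is a zero, and Lemma 4.1 applies.

(b) By (4.9) all iterates lie in $\mathcal L$, so no $G_k$ is singular. Near a zero the full step is accepted, which gives $\mathcal P\ge\bar c/2$. Together with Lemma 4.4 and compactness, this yields $\nu,\bar\eta>0$ such that $\mathbb E[Y_k\mid\mathcal F_k]\ge\nu$ for all $k$. We take $\bar\eta$ small enough for Lemma 4.1 at the finitely many zeros in $\mathcal L$.

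By (4.9), $\sum_{k<T_\varepsilon}c_kt_k\le\log(1/\varepsilon)+\Delta+1$, even if $T_\varepsilon=\infty$. Since $\{k<T_\varepsilon\}\in\mathcal F_k$,

$$\nu\,\mathbb ET_\varepsilon\le\mathbb E\sum_{k<T_\varepsilon}Y_k\le2\,\mathbb E\sum_{k<T_\varepsilon}c_kt_k+2.$$

This is (4.8) with $C=2/\nu$. Thus almost surely the iterates reach a zero or accumulate at one, and Lemma 4.1 finishes the proof. ∎

**Remark 4.1.** Part (a) also holds for the monotone Armijo test, $\delta_k=0$, on the event that every line search terminates. To see this, count $t_k=1$ from the first nonterminating search onward. Any finite sequence of terminating searches is reproduced, with the same draws, by a sufficiently small constant slack. Letting this slack tend to zero and applying the reverse Fatou lemma extends Lemma 4.4 to $\delta_k=0$. The proof of (a) is then unchanged.

**Corollary 4.1.** *The conclusions of Theorem 4.1(b) hold in the following cases.*

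*(a) $F$ is the control system (2.1), and $1+S''(y)p\ge0$ at every node for all $z\in\mathcal L$. If $S$ is affine, this covers every starting point, every mesh and every $\alpha>0$.*

*(b) $F(z)=\min(z,g(z))$ with $g\in C^1$, the set $\mathcal L$ is compact, and $g'(z)$ is a P-matrix on $\mathcal L$. If $g$ is affine with a P-matrix Jacobian, this covers every starting point.*

*Proof.* Part (a) follows from Lemmas 2.1 and 3.1.

For (b), write $F(z)=z-(z-g(z))_+$. The determinants in Lemma 3.1 are principal minors of $g'(z)$, so they are positive. For affine $g$, the secant identity in the proof of that lemma is exact for all $z,z'$, with $\chi\in[0,1]^N$. Hence $F$ is globally bi-Lipschitz and its level sets are compact. ∎

For a general slanting family we keep the slack constant. We also fix $\rho>r(z_0)$ and add a *restart*: if $r(z_{k+1})>\rho$, then $z_{k+1}$ is replaced by the best previous iterate.

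**Theorem 4.2 (general semismooth equations).** *Let $\mathcal G$ be any slanting family for $F$. Suppose that $\mathcal L=\{r\le\rho\}$ is compact and consists of regular points, and that $r(z_0)<\rho$. Let $\delta_k=\delta\in(0,\bar c)$.*

*There is $\bar\eta>0$ such that, if $\eta_k\le\bar\eta$, Algorithm 1 with restarts almost surely stops at a zero of $F$ or converges to one. After a number of iterations with an exponentially decaying tail, all steps are full steps and no restart occurs. The convergence is superlinear if $\eta_k\to0$.*

*Proof.* Put $\rho_0=r(z_0)$. In this proof a run may start anywhere in $\mathcal L$, and a restart may lead to any point with $r\le\rho_0$.

Choose $\epsilon\in(0,\rho)$ so that $O=\{r<\epsilon\}$ is covered by the balls of Lemma 4.1 around the zeros in $\mathcal L$. For small tolerance, a run that enters $O$ stays there and converges with full steps. Put

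$$\mathcal Q(\varrho)=\sum_{k\ge0}2^{-k}\,\mathbb P(z_k\in O),$$

where a run that has stopped remains at its last iterate. Property (4.5) holds for $\mathcal Q$.

Let $K$ be the set of limits of starting points of sequences of runs whose tolerances and values $\mathcal Q$ tend to zero. It is a compact subset of $\mathcal L\setminus O$. We show that it is empty.

Otherwise let $\bar z$ minimize $r$ on $K$. Fix $c\in(\delta,\bar c)$. Take a small open ball $U$ around $\bar z$ on which (3.3) holds, $r$ stays away from zero, and $(1+\delta-c)r<r(\bar z)$. Let $x\in K\cap U$ and take a corresponding sequence of runs. Along a subsequence, their first directions tend to $d=-G^{-1}F(x)$ for some $G\in\mathcal G(x)$.

Suppose $\psi^j(1)\ge c$ for infinitely many $j$. Then the full step is taken with probability at least $c/\bar c$. By (4.5), $K$ contains a point with residual at most $(1+\delta-c)r(x)<r(\bar z)$, which is impossible. Hence, for large $j$, the full step is rejected whenever $c_0\ge c$.

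The second trial step is uniform on $(0,1)$. Since $\delta>0$, there is $\tau>0$, independent of $x$, such that this step is accepted whenever it is at most $\tau$. So every nondegenerate subinterval of $(0,\tau)$ contains $t_0$ with probability bounded below.

Restarts do not affect this bound. If $r(\bar z)\le\rho_0$, such steps cause no restart when $U$ and $\tau$ are small. If $r(\bar z)>\rho_0$, the probability of a restart tends to zero, since otherwise (4.5) would give a point of $K$ with $r\le\rho_0$.

By (4.5) and closedness, $x+[0,\tau]d\subset K$. Lemma 4.3 therefore applies to $K\cap U$, with $H=F$ and $e=-F$. It gives $t\in(0,1)$ and $z\in K$ with

$$\|F(z)-(1-t)F(\bar z)\|\le\tfrac t2\,r(\bar z).$$

Then $r(z)<r(\bar z)$, a contradiction.

Thus $K$ is empty. By compactness of $\mathcal L$, there are $\nu,\bar\eta>0$ such that $\mathcal Q\ge\nu$ for all runs with tolerance $\bar\eta$. Choose $m$ with $2^{-m}\le\nu/2$. Since a run never leaves $O$, every such run lies in $O$ after $m$ iterations with probability at least $\nu/4$. Applying this to successive continuations gives

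$$\mathbb P(z_{lm}\notin O)\le(1-\nu/4)^l.$$

The remaining assertions follow from Lemma 4.1. ∎

## 5. Examples

The following examples are exact calculations, with exact linear solves. In the first two, $S=0$, $f=0$ and $\alpha=10^{-3}$. Let $\varphi$ be the grid function $\sin\pi x_1\sin\pi x_2$. Then $-\Delta_h\varphi=\lambda\varphi$ with $16\le\lambda<2\pi^2$. Both control problems are strictly convex, and every point is regular.

### 5.1. Example 1: step halving can stall

Let $y_d=\varphi$, $u_a=0$ and $u_b=1/\alpha$. Put

$$z(\mu)=\Big(-\frac{\mu}{\lambda}\varphi,\ \frac{\lambda-(\lambda-1)\mu}{\lambda^2}\varphi\Big),\qquad \mu_*=\frac{\lambda}{\lambda-1},\qquad \kappa=\frac{\lambda-1}{\alpha\lambda^2}>12.$$

For $\mu\ge0$,

$$F(z(\mu))=-\big((\mu+\kappa(\mu_*-\mu)_+)\varphi,\ \mu\varphi\big).$$

If $\mu>\mu_*$, a Newton step of length $t$ leads from $z(\mu)$ to $z((1-t)\mu)$.

Let $t_k=4^{-k-1}$ and $\mu_k=\mu_*/\prod_{l\ge k}(1-t_l)$. Then $t_k<1-\mu_*/\mu_k\le\frac43t_k$. From $z(\mu_k)$, the step $t_k$ multiplies the residual by $1-t_k$ and passes the test. A step $t\in[2t_k,1]$ has $\mu_*-(1-t)\mu_k\ge\mu_kt/3$. It therefore multiplies the residual by at least

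$$1-t+\kappa t/6>1+t.$$

Now use $\theta=1/2$, any Armijo constants in $(0,1)$, and any slacks $0\le\delta_k\le4^{-k-1}$. Starting from $z(\mu_0)$, the iterates are exactly $z(\mu_k)$. They converge to $z(\mu_*)$, which is not a solution. So Theorem 4.1 fails for step halving, on every mesh.

### 5.2. Example 2: unlimited memory can cycle

The test in [1] uses $Q=\frac12r^2$. For an exact full step it reads

$$Q(z_k+d_k)\le\max_{l\le k}Q(z_l)-2c_1Q(z_k).$$

Let $c_1<1/2$, $y_d=0$ and $u_b=-u_a=\varphi$. Put $z_\pm=\pm(\varphi/\lambda,-\varphi/\lambda^2)$.

A full step from any point with $p>\alpha\varphi$ leads to $z_+$. Since $\alpha\lambda^2<1$, further full steps alternate between $z_+$ and $z_-$. Moreover $Q(z_\pm)=2\|\varphi\|^2$. All these steps are accepted if $(1-2c_1)Q(z_0)>2\|\varphi\|^2$. The algorithm of [1], with unit initial step, thus cycles from an open set of starting points. The unique solution is $0$.

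### 5.3. Example 3: small deterministic steps can cycle

Let $\Pi(x_1,x_2,x_3)=(x_3,x_1,x_2)$ and $\mathbf 1=(1,1,1)$. Consider

$$F(z)=z+3\Pi z_++\mathbf 1,$$

where $z_+$ now denotes the positive part. This is the normal map of a complementarity problem with the P-matrix $I+3\Pi$. Matrices of this type were used in [18] for the undamped method.

The determinants in Lemma 3.1 equal $1+27\chi_1\chi_2\chi_3$. So every point is regular, $F$ is globally bi-Lipschitz, and its only zero is $-\mathbf 1$.

Let $C$ be the open orthant with signs $(+,-,-)$. A full Newton step from $C$ leads to $w=(-1,2,-1)\in\Pi C$. For any $t\in(0,1]$ put

$$s=1-t,\qquad \sigma=1+s+s^2,\qquad x=\frac3\sigma(1,s^2,s)-\mathbf 1.$$

Then $x\in C$ and $(1-t)x+tw=\Pi x$. By symmetry, the iteration with constant damping $t$ has the cycle $x,\Pi x,\Pi^2x$. The cycle attracts an open set, because each step near it is a contraction with factor $1-t$.

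A deterministic line search with constant slack does not help. We have

$$F(\Pi x)=\frac3\sigma(1-t,\,1,\,1+t),\qquad F(w)=(0,3,6),$$

and hence

$$\langle F(\Pi x),F(w)-F(\Pi x)\rangle=\frac9\sigma\Big(3+2t-\frac{3+2t^2}{\sigma}\Big)\ge0.$$

Since $F$ is affine on the segment from $\Pi x$ to $w$, no step longer than $t$ brings the residual below $r(\Pi x)=r(x)$.

Fix an Armijo constant $c$, a slack $\delta>0$ and any list of trial steps in $(0,1]$ decreasing to zero. Let $t$ be the first entry with $ct\le\delta$. At each point of the corresponding cycle, the line search selects exactly this $t$, and no restart occurs. So Theorem 4.2 fails for every such rule.

### 5.4. Example 4: invertible Newton matrices are not enough

On $\mathbb C=\mathbb R^2$, let $F(z)=z^2/|z|+1$ with $F(0)=1$. This map is semismooth, has compact level sets, and vanishes at $\pm\mathrm i$. Every matrix in $\partial_BF$ has singular values $1$ and $2$ and positive determinant. Only the origin is not regular.

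At a real point $z\ne0$ the Newton direction is real. From such a starting point, the iterates of Algorithm 1 almost surely remain in $\mathbb R\setminus\{0\}$, where $r>1$. Thus the lower Lipschitz bound in (3.3) cannot be dropped.

## 6. Conclusion

Backtracking on the residual globalizes the inexact semismooth Newton method under strong regularity, provided that the line search parameters are drawn at random. For piecewise smooth equations, including the discretized problem (1.1)–(1.2), the classical convergence theorem for smooth equations holds almost surely. For general semismooth equations, a constant slack and a restart suffice.

The results are finite-dimensional and their constants come from compactness. They give neither a mesh-independent iteration count nor a polynomial bound for P-matrix problems. We do not know whether the Armijo constant in Theorem 4.1 can be kept fixed, or whether that theorem holds for every slanting family.
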